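\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{The Independent Chip Model and the Risk to a Bystander}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the Independent Chip Model (ICM) for poker tournaments, a fair bet among three or more players can hurt a player who takes no part in it. We ask how much. Assume the prizes are nonnegative and nonincreasing. We prove that the bystander always keeps at least the fraction $0.9225\ldots$ of his or her expected prize money, and loses nothing if his or her chance of finishing in the money is at most $1-1/e$. Both constants are best possible when the size of the tournament is unrestricted. They come from an exact formula for the concave envelope, over all nonnegative stacks for the opponents, of the probability of missing the top $k$ places.
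\end{abstract}

\section{Introduction}

A player who folds in a cash game has no further interest in the hand. In a tournament, the value of a stack depends on how the other chips are distributed, so a player can win or lose money by watching. We call a player whose stack is not at stake a \emph{bystander}. Bystanders usually profit, because their opponents may knock each other out. Gilbert \cite{gil} showed that, under the Independent Chip Model, a fair bet between two players never hurts a bystander. He also found a fair bet among three players that costs the fourth about $0.85\%$ of his or her expected winnings.

That example raises the question of how bad things can get. Suppose all the other players conspire against one. They may bet any amounts, with any number of outcomes, subject only to each of them breaking even in chips on average. How much can they take, and from whom?

We answer both questions for nonnegative, nonincreasing prizes. The conspirators can never take as much as $7.75\%$ of the bystander's expected winnings, although in suitable large tournaments they can take more than $7.74\%$. They can take nothing unless the bystander's chance of finishing in the money exceeds $1-1/e$. In particular, if $k$ places are paid, only the $1.582k$ largest stacks are at any risk. For a fixed number of paid places we obtain better bounds, but we do not show that those are sharp.

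\section{Fair Bets in Models of Poker Tournaments}

The ICM goes back to Malmuth \cite{mal}. Diaconis and Ethier \cite{de} recount its history and show that it can differ substantially from the gambler's ruin model, and Kim \cite{kim} studies it empirically. We take the model as given.

The closest earlier work is that of Gilbert \cite{gil}. He assumes that prizes are nonincreasing and that some remaining player will receive less than the second prize. He proves that a fair bet between two players then lowers the expected winnings of both and raises those of everyone else. He extends the statement about bystanders to more bettors in two cases: when only two places are paid, and when one bettor wins the whole pot with probability proportional to his or her stake. We know of no earlier bound on a bystander's loss from a general fair bet. We borrow from \cite{gil} the reduction to tournaments with equal prizes. The convexity on which that paper rests fails for general bets, and our task is to find a substitute.

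Outside of poker, the ICM is known as the Plackett--Luce model and as successive sampling. There the chance of finishing in the top $k$ is called an inclusion probability. Ros\'en \cite{ros} showed that in large populations it is approximately $1-e^{-cu}$, where $u$ is the weight of the item and $c$ is common to all items. This exponential form explains the constants above, although we do not use the approximation. Yu \cite{yu1} proved majorization inequalities for inclusion probabilities with the weights held fixed. He also showed \cite{yu2} that an order statistic of independent exponential variables is least variable, in the star order, when the rates are equal. Our Lemma~\ref{ray} is an elementary comparison of the same kind.

Khetan and Oh \cite{ko} use Pr\'ekopa's theorem \cite{pre} to show that the probability that one specified set of items is ranked ahead of another is log-concave in the logarithms of the weights. This gives the concavity we need for the event that the bystander finishes last. In general, however, the set of players ahead of the bystander is not specified, and log-concavity in the logarithms of the stacks is false. It already fails for the chance $(y_1+y_2)/(1+y_1+y_2)$ that a stack of size $1$ does not beat both of the stacks $y_1$ and $y_2$. We will show that it survives if the logarithm is taken only of a common scale factor. The method of Lemma~\ref{hess}, which splits a Hessian into one explicit direction and a hyperplane on which it is nonpositive, is familiar from the theory of Lorentzian polynomials \cite{bh}.

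\section{The Independent Chip Model as a Race}

The ICM awards first place to a player chosen with probability proportional to stack size, and fills each later place in the same way from the players not yet chosen. There is a classical equivalent description; see, for instance, \cite{ina}. Give the players independent exponential clocks whose rates are their stacks, and rank them in the order in which the clocks ring. The clock of a player with no chips never rings, so that player finishes behind everyone who has chips.

Call the bystander $C$, and take $C$'s stack as the unit. Let the $n$ opponents have stacks $y=(y_1,\ldots,y_n)$. We write $y>0$ or $y\ge0$ when the inequality holds in every coordinate. For $1\le k\le n$, let $L_k(y)$ be the probability that $C$ misses the top $k$ places. Let $G_k(y)$ be the probability that at least $k$ of the opponents' clocks have rung by time $1$. Conditioning on $C$'s clock gives
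\begin{equation}\label{int}
L_k(y)=\int_0^\infty e^{-t}\,G_k(ty)\,dt .
\end{equation}
Thus $L_k$ is continuous and nondecreasing in each coordinate for $y\ge0$. For $y>0$ it is a rational function with $0<L_k<1$.

We can instead condition on the order of the opponents. For $y>0$, let $R_j$ be the total of the opponents' stacks once the first $j-1$ of them to ring are removed. Given the order, the waiting times between their rings are independent exponentials with rates $R_1,R_2,\ldots$. Dividing the opponents' stacks by $\theta>0$ has the same effect as giving $C$ the stack $\theta$, so
\begin{equation}\label{prod}
L_k(y/\theta)=E\Bigg[\prod_{j=1}^k\Big(1+\frac{\theta}{R_j}\Big)^{-1}\Bigg].
\end{equation}

The prizes are $m_1\ge\cdots\ge m_{n+1}\ge0$. The tournament \emph{pays $k$ places} if $m_k>m_{k+1}=\cdots=m_{n+1}$, and then the top $k$ finishers are \emph{in the money}. As in \cite{gil}, we write $C$'s expected winnings as
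\begin{equation}\label{value}
V(y)=m_{n+1}+\sum_{j=1}^n(m_j-m_{j+1})\big(1-L_j(y)\big).
\end{equation}

\section{The Risk to a Bystander Under the ICM}

For a smooth function $f$, we write $f'[w]$ and $f''[v,w]$ for its first and second directional derivatives, and $f'(y)[w]$ when the point must be named. Let $\sigma_j$ be the $j$th elementary symmetric polynomial, with $\sigma_0=1$ and $\sigma_{-1}=0$. We will use the theorem of Marcus and Lopes \cite{ml} that $\sigma_k(z_1,\ldots,z_n)^{1/k}$ is concave on $z>0$ for $1\le k\le n$. For $y>0$, put
$$\eta_k(y)=\frac{L_k'(y)[y]}{L_k(y)}.$$
This is the relative rate at which $L_k$ grows when all the opponents' stacks grow in proportion.

Three lemmas do most of the work. In each of them $1\le k\le n$ is fixed, and we drop it from $G_k$, $L_k$, and $\eta_k$.

\begin{lem}\label{hess}
Let $g=\log G$. At every $y>0$, the partial derivatives of $g$ are positive, and
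$$g''[w,w]\le-\frac{g'[w]^2}{g'[y]}\qquad\text{for all } w\in\mathbb R^n .$$
If $k\ge2$ and $w\ne0$, then $g''[w,w]<0$.
\end{lem}

\begin{proof}[Proof of Lemma]
Set
$$z_i=e^{y_i}-1,\qquad p_i=1-e^{-y_i},\qquad \mu=\sum_i p_i,\qquad Z=e^{y_1+\cdots+y_n}.$$
The set of opponents whose clocks have rung by time $1$ equals $T$ with probability $z^T/Z$, where $z^T=\prod_{i\in T}z_i$. Clock $i$ affects the event defining $G$ only when exactly $k-1$ of the others have rung. Writing $z_{-i}$ and $z_{-ij}$ for $z$ with the indicated coordinates deleted, we therefore have
\begin{equation}\label{first}
G=\frac1Z\sum_{j\ge k}\sigma_j(z),\qquad
\frac{\partial G}{\partial y_i}=\frac{\sigma_{k-1}(z_{-i})}{Z}>0 .
\end{equation}
Since $\partial/\partial y_j=(1+z_j)\,\partial/\partial z_j$, a second differentiation gives, for $i\neq j$,
$$Z\frac{\partial^2G}{\partial y_i^2}=-\sigma_{k-1}(z_{-i}),\qquad
Z\frac{\partial^2G}{\partial y_i\partial y_j}=\sigma_{k-2}(z_{-ij})-\sigma_{k-1}(z_{-ij}).$$
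With the derivatives of $\sigma_k$ taken with respect to $z$, these formulas say that $ZG'[v]=\sigma_k'[v]$ and
\begin{equation}\label{second}
ZG''[v,v]=\sigma_k''[v,v]-\sum_{|T|=k-1}z^T\Big(\sum_{i\notin T}v_i\Big)^2 .
\end{equation}
By the Marcus--Lopes theorem, $\sigma_k'[v]=0$ implies $\sigma_k''[v,v]\le0$. Hence $G''[v,v]\le0$ whenever $G'[v]=0$.

For the remaining direction we use $p=(p_1,\ldots,p_n)$. The operator $\sum p_i\,\partial/\partial y_i$ equals $\sum z_i\,\partial/\partial z_i$. If $h$ is homogeneous of degree $d$, this operator multiplies $h(z)/Z$ by $d-\mu$. Applying it to both formulas in (\ref{first}), we find
\begin{equation}\label{euler}
G'[p]\ge(k-\mu)G,\qquad G''[p,v]=(k-1-\mu)\,G'[v]\quad\text{for all }v .
\end{equation}

Now write $w=\alpha p+v$ with $\alpha=G'[w]/G'[p]$, so that $G'[v]=0$. By (\ref{euler}), the cross term $G''[p,v]$ vanishes and
\begin{align*}
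G''[w,w]&\le\alpha^2(k-1-\mu)\,G'[p]\\
&\le\alpha^2\Big(\frac{G'[p]}{G}-1\Big)G'[p]
=\frac{G'[w]^2}{G}-\frac{G'[w]^2}{G'[p]} .
\end{align*}
Dividing by $G$ gives $g''[w,w]\le-g'[w]^2/g'[p]$. Because $0<p_i<y_i$, we have $0<g'[p]<g'[y]$, and the inequality follows.

Finally, suppose $k\ge2$ and $g''[w,w]=0$. The inequality forces $G'[w]=0$, so $G''[w,w]=0$. By (\ref{second}), $\sum_{i\notin T}w_i=0$ for every $T$ of size $k-1$. Since $1\le k-1\le n-1$, we may exchange any two indices between some such $T$ and its complement. Thus all the $w_i$ are equal, and so $w=0$.
\end{proof}

By (\ref{int}) and (\ref{first}), the partial derivatives of $L$ are also positive for $y>0$. The next lemma is our substitute for convexity.

\begin{lem}\label{tangent}
For all $y>0$ and $x\ge0$,
$$L(x)\le L(y)\left(\frac{L'(y)[x]}{L'(y)[y]}\right)^{\eta(y)} .$$
The inequality is strict if $k\ge2$, $x\ne y$, and $L'(y)[x]=L'(y)[y]$.
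\end{lem}

\begin{proof}[Proof of Lemma]
We first show that $g(e^ry)$ is jointly concave in $r\in\mathbb R$ and $y>0$. A line in these variables gives a curve $\gamma(t)=e^{r+ct}(y+tv)$, which satisfies $\gamma''=2c\gamma'-c^2\gamma$. By Lemma~\ref{hess} at the point $\gamma(t)$,
$$(g\circ\gamma)''=g''[\gamma',\gamma']+2c\,g'[\gamma']-c^2g'[\gamma]
\le-\frac{\big(g'[\gamma']-c\,g'[\gamma]\big)^2}{g'[\gamma]}\le0 .$$

Substituting $t=e^r$ in (\ref{int}), we have
$$L(e^sy)=\int_{-\infty}^\infty\exp\big(g(e^{r+s}y)+r-e^r\big)\,dr ,$$
and the integrand is log-concave in $(r,s,y)$. Pr\'ekopa's theorem \cite{pre} then says that $\log L(e^sy)$ is concave in $(s,y)$. We recall the standard proof (see \cite{gar}), because we need to know when it is strict. Let $f_0$, $f_1$, and $f$ be the integrands at two points $(s,y)$ and at their midpoint, and let $I_0$, $I_1$, and $I$ be the integrals. For $0<u<1$, define $r_i(u)$ by $\int_{-\infty}^{r_i(u)}f_i=uI_i$. Then $f_i(r_i)r_i'=I_i$, and
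$$I=\int_0^1f\Big(\frac{r_0+r_1}2\Big)\frac{r_0'+r_1'}2\,du
\ge\int_0^1\sqrt{f_0(r_0)f_1(r_1)}\,\sqrt{r_0'r_1'}\,du=\sqrt{I_0I_1}.$$
Suppose $k\ge2$ and the two points are distinct and both have $s=0$. Then the inequality between the integrands is strict for every $u$. This follows from the strict concavity of $-e^r$ if $r_0\ne r_1$, and from that of $g$ if $r_0=r_1$. So $\log L$ is strictly concave on $y>0$ when $k\ge2$.

The concave function $\log L(e^sy)$ lies below its tangent plane at $(0,y)$. Let $x>0$ and $X=L'(y)[x]/L'(y)[y]$. Evaluating at $(s,e^{-s}x)$ gives
$$\log L(x)\le\log L(y)+\eta(y)\big(s+e^{-s}X-1\big).$$
The choice $s=\log X$ proves the inequality for $x>0$, and continuity extends it to $x\ge0$.

If $k\ge2$, $x\ne y$, and $X=1$, then $\log L(y+t(x-y))$ is strictly concave for $0\le t<1$ and has derivative $0$ at $t=0$. It is therefore strictly decreasing, and $L(x)<L(y)$.
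\end{proof}

\begin{lem}\label{ray}
Let $y>0$ and $q=L(y)$. For $0<\theta\le1$,
$$L(y/\theta)\le\big(1-\theta+\theta q^{-1/k}\big)^{-k}\le q^\theta .$$
Moreover, $\eta(y)\le k(1-q^{1/k})$.
\end{lem}

\begin{proof}[Proof of Lemma]
Let $W=\prod_{j\le k}(1+1/R_j)^{-1}$, so that $E[W]=q$ by (\ref{prod}). Since the geometric mean is concave,
$$\prod_{j=1}^k\Big(1+\frac\theta{R_j}\Big)^{1/k}\ge1-\theta+\theta W^{-1/k}.$$
Hence $L(y/\theta)\le E[f(W)]$, where $f(w)=(1-\theta+\theta w^{-1/k})^{-k}$. The derivative $f'(w)=\theta\big((1-\theta)w^{1/k}+\theta\big)^{-k-1}$ is nonincreasing, so Jensen's inequality gives $L(y/\theta)\le f(q)$. The inequality of arithmetic and geometric means gives $f(q)\le q^\theta$.

The first inequality is an equality at $\theta=1$. Comparing derivatives from the left there, we obtain $-q\,\eta(y)\ge-kq(1-q^{1/k})$.
\end{proof}

We describe a bet by the random vector $Y\ge0$ of the opponents' stacks after it is settled. Starting from stacks $y>0$, it is a \emph{fair bet} if $E[Y]=y$, $\sum Y_i=\sum y_i$, and $Y$ is not almost surely equal to $y$. Any number of the opponents may take part, and any of them may go broke. A finite sequence of fair bets, each chosen in light of the earlier results, is again a fair bet.

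It helps to first allow the opponents to bet against the house as well, that is, to drop the condition $\sum Y_i=\sum y_i$. Their best plan can then be found exactly. They should all stake their entire stacks on the same event, or else not bet at all.

\begin{thm}\label{envelope}
Let $1\le k\le n$ and $y>0$. The maximum of $E[L_k(Y)]$ over all random vectors $Y\ge0$ with $E[Y]=y$ is
$$\widehat L_k(y)=\max_{0<\theta\le1}\theta L_k(y/\theta).$$
It equals $L_k(y)$ if and only if $\eta_k(y)\le1$. If $k\ge2$ and $\eta_k(y)<1$, then $E[L_k(Y)]<L_k(y)$ unless $Y=y$ almost surely.
\end{thm}

\begin{proof}
We again drop the subscript $k$. If $Y$ equals $y/\theta$ with probability $\theta$ and $0$ otherwise, then $E[L(Y)]=\theta L(y/\theta)$. This tends to $0$ with $\theta$, so it attains its maximum on $(0,1]$. Its derivative is
\begin{equation}\label{deriv}
\frac{d}{d\theta}\,\theta L(y/\theta)=L(y/\theta)\big(1-\eta(y/\theta)\big).
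\end{equation}

Now let $Y\ge0$ be any random vector with mean $y$. Suppose first that $\eta(y)>1$. By (\ref{deriv}), the maximum exceeds $L(y)$ and is attained at some $\theta<1$ with $\eta(y/\theta)=1$. At the point $y/\theta$, the bound of Lemma~\ref{tangent} is therefore linear in $x$. Taking expectations gives
$$E[L(Y)]\le L(y/\theta)\,\frac{L'(y/\theta)[y]}{L'(y/\theta)[y/\theta]}=\theta L(y/\theta).$$

Suppose next that $\eta(y)\le1$. The random variable $X=L'(y)[Y]/L'(y)[y]$ is nonnegative and has mean $1$. By Lemma~\ref{tangent} and Jensen's inequality,
$$E[L(Y)]\le L(y)\,E\big[X^{\eta(y)}\big]\le L(y).$$
If $\eta(y)<1$, equality requires $X=1$ almost surely. When $k\ge2$, the last part of Lemma~\ref{tangent} then requires $Y=y$ almost surely.
\end{proof}

The lemmas also show that $L_k^{1/k}$ is concave on $y\ge0$. Indeed, $\eta_k\le k$, so the $k$th root of the bound in Lemma~\ref{tangent} is a concave function of $x$ that lies above $L_k^{1/k}$ and touches it at $y$. Thus a fair bet never raises the expected $k$th root of a bystander's chance of missing the top $k$.

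We now remove the dependence on the individual stacks. For $0<q<1$, define
$$\Phi_k(q)=\max_{0<\theta\le1}\theta\big(1-\theta+\theta q^{-1/k}\big)^{-k},\qquad
\Phi(q)=\max_{0<\theta\le1}\theta q^\theta .$$
By the monotonicity of power means, $\Phi_1\le\Phi_2\le\cdots\le\Phi$. Differentiating in $\theta$, we find
$$\Phi_k(q)=\begin{cases}q,& q\ge(1-1/k)^k,\\[4pt]
\dfrac{(1-1/k)^k}{(k-1)(q^{-1/k}-1)},& q<(1-1/k)^k,\end{cases}$$
and
$$\Phi(q)=\begin{cases}q,& q\ge1/e,\\[4pt]
\dfrac1{e\log(1/q)},& q<1/e.\end{cases}$$
In particular, $\Phi_k(q)\to\Phi(q)$ as $k\to\infty$, and $\Phi(q)>q$ for $q<1/e$. Put
$$\rho_k=\inf_{0<q<1}\frac{1-\Phi_k(q)}{1-q},\qquad
\rho=\inf_{0<q<1}\frac{1-\Phi(q)}{1-q}=\min_{t\ge1}\frac{1-1/(et)}{1-e^{-t}} .$$
The derivative of the last quotient has the sign of $e^t-1+t-et^2$. This expression vanishes at $t=1$, then decreases, and then increases to infinity. The minimum is at its only larger root, $t=3.318\ldots$, which gives
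$$\rho=0.92254\ldots .$$

\begin{thm}\label{main}
Suppose the prizes are nonnegative and nonincreasing, and let $Y$ be a fair bet among any number of $C$'s opponents, starting from stacks $y>0$. Under the Independent Chip Model, the following hold.
\begin{enumerate}
\item[(a)] For $1\le k\le n$, if $C$ misses the top $k$ places with probability $q=L_k(y)$ before the bet, then
$$E[L_k(Y)]\le\Phi_k(q)\le\Phi(q).$$
\item[(b)] $E[V(Y)]\ge\rho\,V(y)$. If the tournament pays $k$ places, $\rho$ may be replaced by $\rho_k$.
\item[(c)] If the tournament pays $k\ge2$ places and $C$'s probability of finishing in the money is less than $1-(1-1/k)^k$, then $E[V(Y)]>V(y)$. In particular, this holds whenever that probability is at most $1-1/e$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from Theorem~\ref{envelope} and Lemma~\ref{ray}.

By (a), $E[1-L_j(Y)]\ge\rho_j(1-L_j(y))$ for every $j$. Since $1=\rho_1\ge\rho_2\ge\cdots\ge\rho$ and the coefficients in (\ref{value}) are nonnegative, (b) follows.

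In (c), only the terms with $j\le k$ occur in (\ref{value}). The sequence $(1-1/j)^j$ increases to $1/e$, so for these $j$,
$$L_j(y)\ge L_k(y)>(1-1/k)^k\ge(1-1/j)^j .$$
Lemma~\ref{ray} gives $\eta_j(y)<1$. By Theorem~\ref{envelope}, the bet does not lower the expected value of any term of (\ref{value}), and it raises that of the $k$th term.
\end{proof}

If only one place is paid, $V$ depends only on $\sum y_i$, and a fair bet has no effect on $C$.

The proof of Theorem~\ref{main} never uses the condition $\sum Y_i=\sum y_i$, so one might expect its bounds to be wasteful. However, a chip leader with a large enough stack can play the part of the house. The only difference is that the leader occupies one of the top $k$ places.

\begin{thm}\label{sharp}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] Let $n\ge k$, fix the stacks $x>0$ of $n-1$ opponents, and give the remaining opponent the stack $b$. As $b\to\infty$, $L_k(b,x)$ tends to $L_{k-1}(x)$, and the supremum of $E[L_k(Y)]$ over fair bets tends to $\widehat L_{k-1}(x)$.
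\item[(b)] For every $0<q<1$, there is a sequence of positions $y$, with varying $n$, and fair bets $Y$ along which $L_k(y)\to q$ and $E[L_k(Y)]\to\Phi_{k-1}(q)$.
\end{enumerate}
Consequently, in bounds valid for all $n$ and $k$, the function $\Phi$ of Theorem~\ref{main} cannot be replaced by a smaller continuous function, and neither $\rho$ nor $1-1/e$ can be replaced by a larger number.
\end{thm}

\begin{proof}
Call the opponent with stack $b$ the leader. If $k$ opponents finish ahead of $C$, at least $k-1$ of them are not the leader. Conversely, if $k-1$ such opponents finish ahead of $C$, then $C$ misses the top $k$ unless $C$ beats the leader. Since $C$ beats the leader with probability $1/(1+b)$, for all $b\ge0$ and $x\ge0$ we have
\begin{equation}\label{leader}
L_{k-1}(x)-\frac1{1+b}\le L_k(b,x)\le L_{k-1}(x).
\end{equation}
This gives the first limit. Together with Theorem~\ref{envelope}, it also shows that $E[L_k(Y)]\le\widehat L_{k-1}(x)$ for every fair bet.

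Let $S=\sum x_i$ and fix $0<\theta<1$. For $b>(1/\theta-1)S$, consider the fair bet
$$Y=\begin{cases}\big(b-(1/\theta-1)S,\ x/\theta\big)&\text{with probability }\theta,\\
(b+S,\,0,\ldots,0)&\text{with probability }1-\theta.\end{cases}$$
By (\ref{leader}), $E[L_k(Y)]\to\theta L_{k-1}(x/\theta)$ as $b\to\infty$. Taking the supremum over $\theta$ proves (a).

For (b), let $a=q^{-1/(k-1)}-1$, and let every coordinate of $x$ be $1/((n-1)a)$. For these $n-1$ opponents, $R_j=(n-j)/((n-1)a)$ regardless of their order. By (\ref{prod}), as $n\to\infty$,
$$L_{k-1}(x/\theta)\to(1+\theta a)^{-(k-1)}=\big(1-\theta+\theta q^{-1/(k-1)}\big)^{-(k-1)}$$
for each $\theta>0$. In particular, $L_{k-1}(x)\to q$. We obtain (b) from the bet above by choosing first $\theta$ close to the value defining $\Phi_{k-1}(q)$, then $n$ large, and then $b$ large.

For the last assertion, pay $1$ to each of the top $k$ finishers and nothing to the others, so that $V=1-L_k$. Now let $k\to\infty$ in (b), recalling that $\Phi_{k-1}(q)\to\Phi(q)$ and that $\Phi(q)>q$ for every $q<1/e$.
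\end{proof}

The bystander who can lose the largest fraction is thus one whose chance of finishing in the money is about $1-e^{-3.318}$, or $96.4\%$. The bet that does the damage has only two outcomes. A dominant chip leader takes on all the other opponents at once, and eliminates all of them about $70\%$ of the time.

For tournaments paying $k$ places, Theorems~\ref{main} and \ref{sharp} put the best constant between $\rho_k$ and $\rho_{k-1}$. The worst possible loss is therefore between $2.3\%$ and $3.9\%$ when three places are paid, and between $6.3\%$ and $6.5\%$ when ten are paid. For $k=2$, Gilbert's result shows that the best constant is $\rho_1=1$. We have not determined it for any fixed $k\ge3$.

Four players are enough to come close to the figure of $2.3\%$. Let three equal prizes of $1$ be paid. With probability $1/4$, player $A$ pays $3$ chips to each of $B$ and $D$. Otherwise, $A$ takes $1$ chip from each, which eliminates both, and they share the third prize. The table shows that $C$ loses about $2.2\%$.

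\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Player & Chips & Expected Winnings & Expected Winnings\\
 & & Without the Bet & With the Bet\\
\hline
$A$ & 92 & 1.0000 & 0.9998\\
\hline
$B$ & 1 & 0.5179 & 0.5286\\
\hline
$C$ & 6 & 0.9643 & 0.9429\\
\hline
$D$ & 1 & 0.5179 & 0.5286\\
\hline
\end{tabular}
\end{center}

Our last result lets a player recognize that he or she is safe from the chip standings alone.

\begin{cor}\label{rank}
Under the assumptions of Theorem~\ref{main}, suppose the tournament pays $k\ge2$ places. If at least $ek/(e-1)$ players, counting $C$, have at least as many chips as $C$, then every fair bet among $C$'s opponents raises $C$'s expected winnings. No constant smaller than $e/(e-1)=1.5819\ldots$ has this property for all $k$.
\end{cor}

\begin{proof}
Let $r$ be the number of such players. Reduce all $r$ of their stacks to $1$ and every other stack to $0$. This does not increase $L_k$, and by symmetry it leaves $C$ with probability $k/r$ of finishing in the top $k$. Hence $1-L_k(y)\le k/r\le1-1/e$, and Theorem~\ref{main}(c) applies.

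Now let $1<c<e/(e-1)$, so that $q=1-1/c$ is less than $1/e$. Let $x$ consist of $N=\lceil ck\rceil$ stacks equal to $1$. By (\ref{prod}), for each $\theta>0$,
$$L_{k-1}(x/\theta)=\prod_{j=0}^{k-2}\Big(1+\frac{\theta}{N-j}\Big)^{-1}\to q^\theta\qquad\text{as }k\to\infty.$$
Since $\Phi(q)>q$, we have $\widehat L_{k-1}(x)>L_{k-1}(x)$ for large $k$. By Theorem~\ref{sharp}(a), once we add a leader with enough chips, some fair bet lowers $C$'s expected winnings in the tournament with $k$ equal prizes.
\end{proof}

\end{document}
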